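# One Obtuse Triangle: A Short Correctness Proof for the Random Gradient Descent Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Gradient Descent tree (RGD-tree) of Ding and Xu trains a Support Vector Machine (SVM) on data with outliers. Their main theorem states that, with a prescribed probability, some node of the tree gives a nearly optimal margin while discarding only slightly more points than allowed. We give a short, self-contained proof of this theorem. The proof measures the distance from the current solution to a ball whose radius is the desired margin. A single obtuse triangle then shows that the inverse square of this distance grows by at least a fixed amount per step. No duality, case analysis, step-size schedule or division into phases is needed. The algorithm, the approximation guarantee and the success probability are unchanged, and a smaller height suffices.

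## 1 Introduction

An SVM looks for the widest empty slab separating two classes of points or, in the one-class version, separating a point set from the origin. A few mislabeled points can destroy every such slab, so it is natural to allow a fraction $\gamma$ of the input to be discarded. The RGD-tree (Ding and Xu 2015) handles this problem with a branching, randomized form of Gilbert's algorithm (Gilbert 1966). Let $\rho$ be the optimal width and $D$ the diameter of the optimal set of inliers. The main result of that paper (its Theorem 2) is that width $(1-\epsilon)\rho$ is reached, with a prescribed probability, in a tree of height

$$h_0=\frac{3}{\epsilon^2}\Big(\frac D\rho+1\Big)^2\ln\Big(\frac D\rho+1\Big).$$

Its proof has a sampling part and a longer convergence part. The latter shows, in two geometric cases, that the norm of the solution contracts. It then bounds the initial norm through the duality between margin and polytope distance, and estimates a ratio of logarithms. The later sub-linear time algorithms for the problem (Ding 2020; 2023) also build on this duality and on Gilbert's algorithm.

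Other convergence proofs are available for data without outliers. The bound $O(D^2/(\epsilon\rho^2))$ of (Gärtner and Jaggi 2009; Clarkson 2010) has a better dependence on $\epsilon$ than either $h_0$ or our bound. It is stated for the most violating point, and it comes from a recurrence for the primal error followed by a second argument for the duality gap. The analysis in (Ramdas and Peña 2014) also uses the most violating point, and goes through subgradient descent on a strongly convex function. Closest to our setting is the algorithm of (Har-Peled, Roth, and Zimak 2007; Har-Peled 2015), which accepts arbitrary counterexamples and stops after $O(D^2/(\epsilon\rho)^2)$ steps. Its analysis derives a trigonometric contraction, cuts the run into epochs in which the width halves, and sums the lengths of the epochs.

### 1.1 Our Results

We prove the theorem of Ding and Xu for every positive integer height $h\ge (D/(\epsilon\rho))^2$, a threshold that is at most $h_0/3$. The whole convergence part becomes one inequality about the altitude of an obtuse triangle (Lemma 1). Because this inequality is additive, we need no bound on the starting point and have no recurrence to solve. The proof relies on none of the results cited above.

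Two classical ideas lie behind Lemma 1. The inverse-square potential comes from Dantzig's analysis of von Neumann's algorithm (Dantzig 1992; see also Epelman and Freund 2000), where distance is measured to the origin. Working from the nearest point of a convex target is the idea of Blackwell's approachability theorem (Blackwell 1956). Our contribution is to combine them, taking as target the ball of radius $(1-\epsilon)\rho$. The sampling argument is that of Ding and Xu, and we prove it again for completeness.

## 2 Analysis of the RGD-tree

Section 2.1 fixes notation and Section 2.2 recalls the algorithm. Section 2.3 contains the proof. Sections 2.4 and 2.5 record what it gives for two classes and for the cost of the algorithm.

### 2.1 One-class SVM with Outliers

Let $o$ be the origin of $\mathbb R^d$. The *projection* of a point $p$ along $x\neq o$ is the signed number $\langle p,x\rangle/\|x\|$. A *margin* is given by a direction $x$ and a width $w$. It *misclassifies* the points whose projection along $x$ is less than $w$.

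**Definition 1 (Ding and Xu 2015).** *Given a set $P$ of $n$ points in $\mathbb R^d$ and $\gamma\in(0,1)$, one-class SVM with outliers asks for the widest margin that correctly classifies some subset of $(1-\gamma)n$ points of $P$.*

Fix an optimal subset $P_{opt}$, whose points we call *inliers*. Let $\rho>0$ be the optimal width and $D$ the diameter of $P_{opt}$. The set $K=conv(P_{opt})$ also has diameter $D$. The inliers lie in a halfspace at distance $\rho$ from $o$, and hence so does $K$. Thus

$$\|z\|\ge\rho\qquad\text{for all } z\in K. \tag{1}$$

### 2.2 The RGD-tree

Algorithm 1 is the algorithm of Ding and Xu, with the two sizes rounded up to integers. As the algorithm requires, we assume $(1+\delta)\gamma\le 1$.

> **Algorithm 1** RGD-tree (Ding and Xu 2015)
>
> **Input:** $P$, $\gamma$, parameters $\delta,\mu\in(0,1)$, and a height $h\in\mathbb Z^+$.
>
> Put $k=\lceil(1+\delta)\gamma n\rceil$ and $m=\lceil(1+\frac1\delta)\ln\frac h\mu\rceil$.
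>
> 1. The root, at depth $0$, holds a uniformly random point of $P$.
> 2. For a node $\nu$ holding a point $x_\nu$, let $P_\nu$ consist of $k$ points of $P$ with the smallest projections along $x_\nu$.
> 3. If $\nu$ has depth less than $h$, draw $m$ independent uniform samples from $P_\nu$. Each sample $s$ gives a child of $\nu$, which holds the point of the segment $\overline{x_\nu s}$ nearest to $o$.

The original description writes this nearest point out in two cases, as the foot of a perpendicular or as the endpoint $s$. A node holding $o$ has no direction and may be discarded; the proof never visits one.

The margin *yielded* by $\nu$ has direction $x_\nu$ and width

$$f_\nu=\max_{p\in P_\nu}\frac{\langle p,x_\nu\rangle}{\|x_\nu\|}.$$

It misclassifies at most $k-1<(1+\delta)\gamma n$ points, so only its width is in question.

**Main idea.** Consider the ball of radius $(1-\epsilon)\rho$ around $o$, and its tangent hyperplane at the point nearest to $x_\nu$. If the margin of $\nu$ is too narrow, then all of $P_\nu$ lies on the same side of this hyperplane as the ball. Moving toward any sample therefore brings us closer to the ball. But a branch that uses only inliers stays in $K$, at distance at least $\epsilon\rho$ from the ball. Such a branch cannot have narrow margins for long.

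### 2.3 Correctness

**Definition 2 (Ding and Xu 2015).** *For $\epsilon,\delta\in(0,1)$, an $(\epsilon,\delta)$-approximation is a margin of width at least $(1-\epsilon)\rho$ that misclassifies at most $(1+\delta)\gamma n$ points of $P$.*

**Theorem 1.** *Let $\epsilon,\delta,\mu\in(0,1)$, and let $h\ge(D/(\epsilon\rho))^2$ be a positive integer. With probability at least $(1-\gamma)(1-\mu)$, some node of the RGD-tree yields an $(\epsilon,\delta)$-approximation. In particular, this holds when $h$ is $h_0$ rounded up or down to a positive integer.*

Put $a=(1-\epsilon)\rho$ and $g(z)=\|z\|-a$. By (1), we have $g\ge\epsilon\rho$ on $K$. The proof of Theorem 1 uses one lemma.

**Lemma 1.** *Let $x,s\in K$ satisfy $\langle s,x\rangle/\|x\|<a$, and let $x'$ be the point of $\overline{xs}$ nearest to $o$. Then*

$$\frac1{g(x')^2}\ \ge\ \frac1{g(x)^2}+\frac1{D^2}.$$

*Proof.* Let $y=ax/\|x\|$, which lies outside $K$ by (1). The triangle $xys$ has sides $b=\|x-y\|=g(x)$, $c=\|s-y\|$ and $\ell=\|x-s\|\le D$. Its angle at $y$ is obtuse, because

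$$\langle x-y,\,s-y\rangle=g(x)\Big(\frac{\langle s,x\rangle}{\|x\|}-a\Big)<0.$$

Hence $\ell^2\ge b^2+c^2$, so that $0<c\le D$, and the foot $z$ of the altitude from $y$ lies on $\overline{xs}$. This altitude has length at most $bc/\ell$, since the area of the triangle is at most $bc/2$. By the choice of $x'$,

$$0<g(x')\le\|z\|-\|y\|\le\|z-y\|\le \frac{bc}{\ell}.$$

Therefore

$$\frac1{g(x')^2}\ge\frac{\ell^2}{b^2c^2}\ge\frac1{b^2}+\frac1{c^2}\ge\frac1{g(x)^2}+\frac1{D^2}.\qquad\square$$

*Proof (of Theorem 1).* We use the inequality $\ln(1+t)\ge t/(1+t)$, valid for $t\ge0$, in (2) and (3) below.

With probability $1-\gamma$ the root holds an inlier; condition on this event. Walk down from the root, always moving to the child given by the first sample that is an inlier. Each $P_\nu$ has at least $(1+\delta)\gamma n$ points, of which at most $\gamma n$ are outliers. So, given the walk so far, the probability that all $m$ samples at the current node are outliers is at most

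$$(1+\delta)^{-m}\le e^{-m\delta/(1+\delta)}\le\frac\mu h. \tag{2}$$

By the union bound, the walk completes $h$ steps with probability at least $1-\mu$. Its points $x_0,\dots,x_h$ then lie in $K$ by convexity.

Suppose that each of the first $h$ nodes of this walk has $f_\nu<a$. A sample from $P_\nu$ has projection at most $f_\nu$ along $x_\nu$, so Lemma 1 applies to all $h$ steps. Adding the inequalities gives

$$\frac1{(\epsilon\rho)^2}\ge\frac1{g(x_h)^2}\ge\frac1{g(x_0)^2}+\frac h{D^2}>\frac h{D^2},$$

contrary to the choice of $h$. Hence some node has $f_\nu\ge a$, and it yields an $(\epsilon,\delta)$-approximation.

For the last assertion, put $r=D/\rho$. Then

$$h_0=\frac{3(1+r)^2\ln(1+r)}{\epsilon^2}\ge\frac{3r(1+r)}{\epsilon^2}\ge3\Big(\frac D{\epsilon\rho}\Big)^2, \tag{3}$$

and rounding to a positive integer loses at most a factor of $2$. $\square$

**Remark 1.** *The node found has depth less than $h$, so the theorem also holds if the root is counted as having height $1$. The bound (2), and hence the theorem, also holds for sampling without replacement.*

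### 2.4 Two-class SVM with Outliers

Lemma 1 uses only (1), the convexity of $K$ and its diameter, so it also applies to two classes. Let $P_1,P_2$ have outlier fractions $\gamma_1,\gamma_2$, and let their inlier sets $Q_1,Q_2$ be separated by a slab of width $\rho$. Then $K=conv\{p-q: p\in Q_1,\ q\in Q_2\}$ satisfies (1). Let $D$ be its diameter.

Following Ding and Xu, we run the tree on differences. The root holds the difference of independent uniform points of $P_1$ and $P_2$. With $k_i=\lceil(1+\delta)\gamma_i|P_i|\rceil$, let $P^1_\nu$ be the $k_1$ points of $P_1$ with the smallest projections along $x_\nu$, and $P^2_\nu$ the $k_2$ points of $P_2$ with the largest. A sample is the difference of independent uniform points of $P^1_\nu$ and $P^2_\nu$. We draw $m=\lceil(1+\frac1\delta)^2\ln\frac h\mu\rceil$ samples per node.

**Corollary 1.** *Let $h\ge(D/(\epsilon\rho))^2$ be a positive integer. With probability at least $(1-\gamma_1)(1-\gamma_2)(1-\mu)$, some node yields a slab of width at least $(1-\epsilon)\rho$ that misclassifies at most $(1+\delta)\gamma_i|P_i|$ points of $P_i$, for $i=1,2$.*

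*Proof.* Let $f_\nu$ be the largest projection in $P^1_\nu$ minus the smallest projection in $P^2_\nu$. When $f_\nu>0$, the slab between these two levels has width $f_\nu$ and misclassifies at most $k_i-1$ points of $P_i$. Every sample has projection at most $f_\nu$.

The root is a difference of inliers with probability $(1-\gamma_1)(1-\gamma_2)$. Each sample is such a difference with probability at least $\beta=(\delta/(1+\delta))^2$, so all $m$ samples fail with probability at most $e^{-\beta m}\le\mu/h$. The walk in the proof of Theorem 1 now applies, with differences of inliers in place of inliers. $\square$

Ding and Xu state their two-class extension, without a separate proof, with the one-class sample size and a single factor $1-\gamma$. We do not claim those constants for two classes.

### 2.5 Time and Space Complexity

The tree has at most $(h+1)m^h$ nodes. Each is processed in $O(nd)$ time using linear-time selection (Blum et al. 1973). A depth-first traversal that keeps the best margin found needs $O((n+hm)d)$ space. Both costs remain linear in $n$ and $d$, and Theorem 1 lowers the exponent $h$ from $h_0$ to $\lceil(D/(\epsilon\rho))^2\rceil$.

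## 3 Conclusions

The guarantee for the RGD-tree follows from a union bound and one fact of plane geometry. Along a branch of inliers, every node whose margin is too narrow raises $1/g^2$ by at least $1/D^2$, while $1/g^2$ never exceeds $1/(\epsilon\rho)^2$. Lemma 1 does not depend on how the violating point is chosen, so it also applies to other sampled or inexact forms of Gilbert's algorithm.
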